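# EXACT MINIMAX RECOVERY OF PAIRWISE COMPARISON MATRICES FROM ONE-BIT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a matrix of rating differences from $m$ random binary comparisons among $n$ items whose ratings are nonnegative and sum to at most $\rho$. Massimino and Davenport stated an error bound of order $\rho/\sqrt m$ for this problem. We determine the minimax error, up to absolute constants, for every $n\ge2$, $m\ge 2n\log n$ and $\rho>0$. In a broad asymptotic regime we also find the exact constant, which is attained by thresholding each item's win–loss log-odds. Finally, we determine the worst-case error of constrained maximum likelihood for $m\le n^2$ and show that it can be suboptimal by a polynomial factor.

**Key words.** pairwise comparisons, one-bit matrix completion, Bradley-Terry-Luce model, minimax risk, thresholding

**1. Introduction.** Sports leagues, consumer surveys and evaluations of language models all rate items by comparing them two at a time. A standard model assigns item $i$ a rating $r_i$ and lets the outcome of a comparison depend on $M_{ij}=r_i-r_j$. These differences form the matrix $\boldsymbol M=\boldsymbol r\boldsymbol e^T-\boldsymbol e\boldsymbol r^T$, where $\boldsymbol e$ is the all-ones vector. Each comparison reveals one noisy bit about one entry, so recovering $\boldsymbol M$ is a case of *one-bit matrix completion* [3].

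Massimino and Davenport [11] proposed maximizing the likelihood over nonnegative ratings with bounded sum. We ask how accurately $\boldsymbol M$ can be recovered under their assumptions by any method. There are two obstacles. Many small ratings can hide in the noise, and a single large rating is hard to measure because its owner rarely loses. We show that these two effects account for the entire minimax error.

Section 2 reviews the model and the bound of [11]. Section 3 gives our estimators and main theorems, and Section 4 supplies the lower bounds. Section 5 relates the results to earlier work and analyzes the estimator of [11].

**2. Constrained Maximum Likelihood.** Let $f(x)=(1+e^{-x})^{-1}$, and suppose that $\boldsymbol r$ lies in
$$G=\{\boldsymbol x\in\mathbb R^n: x_i\ge0\text{ for all } i,\ \|\boldsymbol x\|_1\le\rho\}.$$
We observe $m$ independent comparisons. In each, a pair $\{i,j\}$ is drawn uniformly, and $i$ wins with probability $p_{ij}=f(r_i-r_j)$. Let $A_{ij}$ count the wins of $i$ over $j$. The estimator of [11] is
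$$\widehat{\boldsymbol x}\in\arg\max_{\boldsymbol x\in G}\ \sum_{i\ne j}A_{ij}\log f(x_i-x_j).\tag{2.1}$$
For an estimate $\widehat{\boldsymbol M}=\widehat{\boldsymbol r}\boldsymbol e^T-\boldsymbol e\widehat{\boldsymbol r}^T$, the loss is
$$\mathcal L=\frac1{\binom n2}\|\boldsymbol M-\widehat{\boldsymbol M}\|_F^2=\frac4{n-1}\|\widehat{\boldsymbol r}-\boldsymbol r\|_\circ^2,\qquad \|\boldsymbol x\|_\circ=\min_{c\in\mathbb R}\|\boldsymbol x-c\boldsymbol e\|_2.$$

Theorem 3.1 of [11] states that if $m\ge2n\log n$, then with probability at least $1-C_1/n$ the estimator (2.1) satisfies
$$\mathcal L\le C_2\,\rho/\sqrt m.\tag{2.2}$$
The constant $C_2$ is described there as absolute, but it must depend on $\rho$. The dependence enters through inequality (3.5) of [11], and Lemma 4.2 below shows that no estimator can avoid it.

We write $\mathcal R=\inf\sup_{\boldsymbol r\in G}\mathbb E\mathcal L$ for the minimax risk. Allowing arbitrary matrix estimates does not change it, since they can be projected onto the subspace of matrices of the above form. Thus
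$$\mathcal R=\frac{4R}{n-1},\qquad R=\inf_{\widehat{\boldsymbol r}}\sup_{\boldsymbol r\in G}\mathbb E\|\widehat{\boldsymbol r}-\boldsymbol r\|_\circ^2 .$$

Throughout, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ are positive and absolute, and $C_p$ depends only on $p$. We repeatedly use $\log(1+Ky)\le\max(1,K)\log(1+y)$ for $K,y\ge0$. Convexity in $y$ gives, for $\delta,\beta\ge0$,
$$\log^2(1+\delta e^{\beta y})\le\delta^2+\frac y\rho\log^2(1+\delta e^{\beta\rho}),\qquad 0\le y\le\rho.\tag{2.3}$$
If $\rho\le n$ and $\boldsymbol x\in G$, then Jensen's inequality gives
$$\sum_je^{-x_j}\ge n/e,\qquad \sum_{j\ne i}e^{-x_j}\ge (n-1)/e^2.\tag{2.4}$$

**3. An Optimal Approach.** Let $W_i=\sum_jA_{ij}$ and $L_i=\sum_jA_{ji}$ be the numbers of wins and losses of item $i$. Our main estimator thresholds the empirical log-odds at a level $t>0$:
$$z_i=\log\frac{1+W_i}{1+L_i},\qquad \widehat r_i=z_i\,\mathbf 1\{z_i>t\}.\tag{3.1}$$
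It takes $O(m+n)$ operations. Let $d=2m/n$ be the expected number of comparisons per item, and set
$$\ell=\log\Big(e+\frac n{\rho\sqrt d}\Big),\qquad \psi=\min\Big\{\rho\sqrt{\frac\ell d},\ \frac nd\Big\},\qquad V(y)=\log^2\Big(1+\sqrt{\frac{e^y}d}\Big).$$
The term $\psi$ is the cost of the small ratings, and $V(\rho)$ is the cost of one large rating.

THEOREM 3.1. *For all $n\ge2$, $m\ge2n\log n$ and $\rho>0$,*
$$\mathcal R\asymp\frac1n\min\big\{\rho^2,\ \psi+V(\rho)\big\}.$$

For bounded $\rho$ this is $O(\rho\sqrt{\log n/(mn)})$, which is smaller than (2.2) by a factor of order $\sqrt{n/\log n}$.

*Proof.* The lower bound follows from (4.2) and (4.3) below. For the upper bound, the zero estimator gives $R\le\rho^2$. If $\rho\le d^{-1/2}$ or $\rho\ge\frac54\log d$, then $V(\rho)\gtrsim\rho^2$ and we are done. It remains to prove $R\lesssim\psi+V(\rho)$ when $d^{-1/2}<\rho<\frac54\log d$. We use Lemmas 3.3–3.5, which are proved at the end of this section. Define
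$$\theta_i(\boldsymbol x)=\log\frac{\sum_{j\ne i}p_{ij}}{\sum_{j\ne i}p_{ji}e^{-x_j}},\qquad \theta_i=\theta_i(\boldsymbol 0),\qquad\theta_i^+=\max(\theta_i,0).$$
Since $p_{ij}\le f(r_i)$, we have $\theta_i^+\le r_i$.

*Case 1: $\rho\le n/\sqrt d$.* Here $\psi\asymp\rho\sqrt{\ell/d}$. Put $h=\min\{\sqrt{\ell/d},1/2\}$ and $a=h/4$, and use (3.1) with $t=10h$. Since $\ell\le1+\log n$ and $d\ge4\log n$, we have $dh^2\ge\max\{\ell-1,\log2\}$. Concavity gives
$$f(t)-f(a)\ge2h\big(f(5)-\tfrac12\big)-h/16\ge0.9h,\qquad 1-e^{-1.62h^2}\ge1.3h^2.$$
By Lemma 3.4(i) with $p=5$, the items with $\theta_i\le a$ contribute to $\mathbb E\|\widehat{\boldsymbol r}-\boldsymbol\theta^+\|_2^2$ at most
$$a\rho+Cnh^2e^{-1.04dh^2}\lesssim h\rho+\frac nde^{-\ell}\lesssim\psi.$$
There are at most $\rho/a$ other items. By Lemma 3.4(ii) and (2.3), they contribute at most
$$\sum_{\theta_i>a}\big(2t\theta_i+CV(\theta_i)\big)\lesssim h\rho+\frac\rho{ad}+V(\rho)\lesssim\psi+V(\rho).$$
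Finally, apply Lemma 3.3 with $\boldsymbol x=\boldsymbol 0$ and $\kappa=1$, so that $\delta\le\rho/n$. Since $|\theta_i^+-r_i|\le|\theta_i-r_i|$,
$$\|\boldsymbol\theta^+-\boldsymbol r\|_2^2\lesssim\frac{\rho^2}n+\log^2\Big(1+\frac\rho ne^{\rho/2}\Big).\tag{3.2}$$
This is $O(\psi+V(\rho))$ because $\rho/n\le d^{-1/2}$.

*A pilot estimate.* In the two remaining cases we take two disjoint subsamples of size $m'=\lfloor m/2\rfloor$, marked by single and double primes. Put $d'=2m'/n\ge d/3$ and
$$s_i(\boldsymbol x)=\frac1{n-1}\sum_{j\ne i}f(x_i-x_j).$$
Let $\boldsymbol x$ minimize $\|\boldsymbol s(\boldsymbol x)-\boldsymbol W'/d'\|_1$ over $G$. Set $\boldsymbol\Delta=\boldsymbol x-\boldsymbol r$ and $\eta=\|\boldsymbol s(\boldsymbol x)-\boldsymbol s(\boldsymbol r)\|_1/n$. Each $W_i'/d'$ has mean $s_i(\boldsymbol r)$ and variance at most $1/d'$, so the triangle inequality gives $\mathbb E\eta^2\le4/d'\le12/d$. For any set $S$ of items, the pairs within $S$ cancel in $\sum_{i\in S}(s_i(\boldsymbol x)-s_i(\boldsymbol r))$. Hence
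$$\sum_{i\in S,\,j\notin S}\big(f(x_i-x_j)-p_{ij}\big)\le n^2\eta.\tag{3.3}$$
If $S$ has the form $\{i:\Delta_i>y\}$, every term on the left is nonnegative.

*Case 2: $n/\sqrt d<\rho\le n$.* Here $\psi=n/d$. Put $u_i=e^{-r_i}$ and $v_i=\kappa e^{-x_i}$, with $\kappa$ chosen so that $\boldsymbol u$ and $\boldsymbol v$ have the same sum $U$. By (2.4), $\kappa\in[1/e,e]$ and $U\ge n/e$. Take $S=\{i:\Delta_i>\log\kappa\}=\{i:v_i<u_i\}$. The left side of (3.3) equals
$$\sum_{i\in S,\,j\notin S}\frac{u_iv_j-u_jv_i}{(u_i+u_j)(v_i+v_j)}\ge\frac U{4e}\sum_{i\in S}(u_i-v_i)=\frac U{8e}\|\boldsymbol u-\boldsymbol v\|_1.$$
Thus $\delta=\|\boldsymbol u-\boldsymbol v\|_1/n$ satisfies $\delta\le8e^2\eta$. Now define
$$\widehat r_i=\log\frac{1+W_i''}{1+\sum_jA_{ji}''e^{-x_j}}.$$
Condition on the pilot. The two random sums in this ratio are sums of independent $[0,1]$-valued variables. By (2.4), their means are at least $cd$ and $cde^{-r_i}$, and the logarithm of the ratio of the means is $\theta_i(\boldsymbol x)$. Lemma 3.5 gives $\mathbb E[(\widehat r_i-\theta_i(\boldsymbol x))^2\mid\boldsymbol x]\lesssim V(r_i)$. By (2.3) and Lemma 3.3,
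$$\mathbb E\big[\|\widehat{\boldsymbol r}-\boldsymbol r\|_\circ^2\mid\boldsymbol x\big]\lesssim \frac nd+V(\rho)+n\delta^2+\log^2(1+\delta e^{\rho/2})\lesssim(1+d\delta^2)\Big(\frac nd+V(\rho)\Big).$$
Taking expectations finishes this case.

*Case 3: $\rho>n$.* Let $T$ index the $\min(2,n-1)$ largest entries of $\boldsymbol x$, and let $J$ be its complement. For $i,j\in J$ we have $|x_i-x_j|\le\rho/3$. Applying (3.3) to a level set of $\boldsymbol\Delta$ that separates $i$ from $j$ gives $|f(x_i-x_j)-p_{ij}|\le n^2\eta$; this is trivial if $\Delta_i=\Delta_j$. Since $f'(y)\ge e^{-|y|}/4$,
$$\min\{1,|\Delta_i-\Delta_j|\}\le4e^{1+\rho/3}n^2\eta .$$
Also $|\Delta_i-\Delta_j|\le2\rho$ and $n<\rho$. Therefore $\omega=\max_{i,j\in J}|\Delta_i-\Delta_j|$ satisfies
$$n\,\mathbb E\omega^2\lesssim\frac{\rho^7e^{2\rho/3}}d\lesssim\frac{e^{4\rho/5}}d\le\min\Big\{1,\frac{e^\rho}d\Big\}\lesssim V(\rho).\tag{3.4}$$
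Define
$$\widehat r_j=x_j-\min_{k\in J}x_k\quad(j\in J),\qquad \widehat r_i=\log\frac{1+\sum_{j\in J}A_{ij}''}{1+\sum_{j\in J}A_{ji}''e^{-\widehat r_j}}\quad(i\in T).$$
With $r_*=\min_{j\in J}r_j\ge0$, we have $|\widehat r_j-(r_j-r_*)|\le\omega$ on $J$. For $i\in T$, note that $p_{ji}e^{-r_j}=p_{ij}e^{-r_i}\ge e^{-\rho}/2$ and $|J|\ge(n-1)/2$. So the two sums defining $\widehat r_i$ have conditional means at least $cde^{-\rho-\omega}$, and the logarithm of the ratio of these means is within $\omega$ of $r_i-r_*$. Lemma 3.5 gives
$$\mathbb E[(\widehat r_i-r_i+r_*)^2\mid\boldsymbol x]\lesssim\omega^2+V(\rho+\omega)\lesssim\omega^2+V(\rho).$$
Since $|T|\le2$, (3.4) completes the proof. ∎

Cases 2 and 3 arise only when $m>n^3/(2\rho^2)$, and we make no computational claim for their pilot estimate. In the following regime the simple rule (3.1) is optimal even at the level of constants.

THEOREM 3.2. *Consider a sequence of problems with*
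$$d/\log n\to\infty,\qquad\rho^2d/\log n\to\infty,\qquad\rho\sqrt d/n\to0.$$

*(a) If also $e^\rho/d\to0$, then*
$$\mathcal R=(1+o(1))\max\Big\{8\rho\sqrt{\frac\ell{mn}},\ \frac{2e^\rho}m\Big\}.$$

*(b) For fixed $\alpha>0$, and with no further condition on $\rho$, the minimax risk over $G\cap[0,\alpha]^n$ is $(8+o(1))\rho\sqrt{\ell/(mn)}$.*

*In both cases, for each fixed $\epsilon\in(0,1)$, the estimator (3.1) with $t=(1+\epsilon)\sqrt{8\ell/d}$ is within a factor $1+\epsilon+o(1)$ of minimax.*

*Proof.* Let $t_0=\sqrt{8\ell/d}$. The hypotheses imply $n\to\infty$, $\ell\to\infty$, $t_0\to0$ and $\rho/t_0\to\infty$. Part (a) is equivalent to $R\sim\max\{\rho t_0,e^\rho/d\}$.

For the upper bound in (a), put $a=\epsilon t_0/2$ and $\Lambda=\max\{t,e^\rho/(\rho d)\}$. Since $2(f(t)-f(a))^2\sim(1+\epsilon/2)^2\ell/d\to0$, the quantity $Q$ in Lemma 3.4 is eventually at most $e^{-(1+\epsilon)\ell}$. Fix $p$ with $(1+\epsilon)(1-1/p)\ge1+\epsilon/2$. We bound $\mathbb E(\widehat r_i-\theta_i^+)^2$ in three ranges, uniformly in $i$ and $\boldsymbol r$.

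If $\theta_i\le a$, Lemma 3.4(i) gives $\Lambda\theta_i^+$ plus a remainder. These remainders sum to at most
$$C_p\frac{n\ell}de^{-(1+\epsilon/2)\ell}\le C_p\frac\rho{\sqrt d}\,\ell e^{-\epsilon\ell/2}=o(\rho t).$$

If $a<\theta_i\le\sqrt t$, then $\sigma_i=O(d^{-1/2})=o(a)$ in Lemma 3.4(ii). This gives the bound $(1+o(1))\min(\theta_i,t)^2\le(1+o(1))t\theta_i$.

If $\theta_i>\sqrt t$, then both $t^2$ and $1/d$ are $o(t\theta_i)$. Since $e^{\theta_i}\le1+\theta_ie^\rho/\rho$, Lemma 3.4(ii) gives the bound $(1+o(1))\Lambda\theta_i$.

Summing, $\mathbb E\|\widehat{\boldsymbol r}-\boldsymbol\theta^+\|_2^2\le(1+o(1))\rho\Lambda$. The right side of (3.2) is $o(\rho/\sqrt d)+o(e^\rho/d)=o(\rho\Lambda)$, so the upper bound in (a) follows.

In (b), the argument for the middle range applies to every $\theta_i>a$, because $\theta_i\le\alpha$. Lemma 3.3 gives $|\theta_i-r_i|\le Ce^\alpha\rho/n$, so the total squared bias is $o(\rho t)$. The risk is therefore at most $(1+o(1))\rho t$.

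For the lower bounds, apply (4.1) with
$$a=(1-\epsilon)t_0,\qquad k=\lfloor\rho/a\rfloor,\qquad B=\lfloor n/k\rfloor,\qquad\gamma=(1-\epsilon)\ell.$$
Then $da^2/8=(1-\epsilon)^2\ell$, and eventually $B\ge e^\ell$ because $na/\rho=(1-\epsilon)\sqrt{8\ell}\,(e^\ell-e)$. Hence $R\ge(1-\epsilon-o(1))\rho t_0$. Since $a\to0$, this bound also holds in (b). For (a), we also apply (4.4) with $b=\min(\rho,\epsilon)$. Here $de^{-\rho}b^2\to\infty$, so $R\ge(e^{-\epsilon}-o(1))e^\rho/d$. Letting $\epsilon\downarrow0$ proves the theorem. ∎

LEMMA 3.3. *Let $\rho\le n$, $\boldsymbol x\in G$, $\kappa\in[1/e,e]$ and $\delta=\frac1n\sum_j|e^{-r_j}-\kappa e^{-x_j}|$. Then $\beta_i=\theta_i(\boldsymbol x)-\log\kappa-r_i$ satisfies*
$$|\beta_i|\le\log\big(1+C\delta e^{\min(r_i,\rho/2)}\big),\qquad\sum_i\beta_i^2\lesssim n\delta^2+\log^2(1+\delta e^{\rho/2}).$$

*Proof.* With $u_j=e^{-r_j}$ and $v_j=\kappa e^{-x_j}$, we have $p_{ij}=u_j/(u_i+u_j)$ and
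$$\beta_i=\log\sum_{j\ne i}\frac{u_j}{u_i+u_j}-\log\sum_{j\ne i}\frac{v_j}{u_i+u_j}.$$
Both sums are at least $cn$ by (2.4). For $j\ne i$ we have $r_i+r_j\le\rho$, so
$$(u_i+u_j)^{-1}\le e^{\min(r_i,r_j)}\le e^{\min(r_i,\rho/2)}.$$
The sums thus differ by at most $n\delta e^{\min(r_i,\rho/2)}$, which proves the first bound. The second follows from (2.3) with $\beta=1/2$ and $y=\min(2r_i,\rho)$. ∎

LEMMA 3.4. *Let $\widehat r_i$ be given by (3.1). Let $0<a\le1$, $t>a$ and $p>1$, and put*
$$Q=\exp\big(-d\,[1-e^{-2(f(t)-f(a))^2}]\big).$$

*(i) If $\theta_i\le a$, then $\mathbb E(\widehat r_i-\theta_i^+)^2\le a\theta_i^++C_p(a^2+1/d)Q^{1-1/p}$.*

*(ii) If $\theta_i\ge0$, then $\|\widehat r_i-\theta_i\|_{L^2}\le\min(\theta_i,t)+\sigma_i$, where $\sigma_i^2=\mathbb E(z_i-\theta_i)^2\lesssim V(\theta_i)$. If also $e^{\theta_i}\le d/2$, then*
$$\sigma_i^2\le\Big(1+C\sqrt{e^{\theta_i}/d}\Big)\frac{3+e^{\theta_i}}d.$$

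*Proof.* We drop the index $i$. The count $N=W+L$ is $\mathrm{Bin}(m,2/n)$, and given $N$, the count $W$ is $\mathrm{Bin}(N,f(\theta))$. For $\theta\ge0$, the means of $W$ and $L$ are $df(\theta)\ge d/2$ and $df(-\theta)\ge de^{-\theta}/2$. Lemma 3.5 therefore gives
$$\|z-\theta\|_{L^{q}}\le C_q\sqrt{V(\theta)},\qquad q\ge1.\tag{3.5}$$
If $e^\theta\le d/2$, the same lemma shows that $z-\theta$ is within $Ce^\theta/d$ in $L^2$ of
$$\frac W{df(\theta)}-\frac L{df(-\theta)}.$$
This is a sum of $m$ independent centered variables, with total variance $(2+e^\theta+e^{-\theta})/d$. Considering $z>t$ and $z\le t$ separately gives $|\widehat r-\theta|\le\min(\theta,t)+|z-\theta|$. This proves (ii).

For (i), nonnegativity gives $(\widehat r-\theta^+)^2\le a\theta^++\widehat r^{\,2}$. The law of $\widehat r$ is stochastically increasing in $\theta$, so it suffices to bound $\mathbb E\widehat r^{\,2}$ at $\theta=a$. The event $z>t$ implies $W\ge f(t)N$. Hoeffding's inequality, applied given $N$, yields
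$$P(z>t)\le\mathbb Ee^{-2N(f(t)-f(a))^2}\le Q.$$
Hölder's inequality gives $\mathbb E\widehat r^{\,2}\le\|z\|_{L^{2p}}^2Q^{1-1/p}$, and (3.5) finishes the proof. ∎

LEMMA 3.5. *Let $X$ be a sum of independent $[0,1]$-valued variables, with $\mathbb EX=\mu>0$. For $p\ge1$,*
$$\Big\|\log\frac{1+X}\mu\Big\|_{L^p}\le C_p\log(1+\mu^{-1/2}).$$
*If $\mu\ge1$, then also $\big\|\log\frac{1+X}\mu-\frac{X-\mu}\mu\big\|_{L^2}\le C/\mu$.*

*Proof.* Let $Y=(X-\mu)/(1+\mu)$. Bernstein's inequality gives $\|Y\|_{L^p}\le C_p(1+\mu)^{-1/2}$. On the event $X\ge\mu/2$ we have $|\log(1+Y)|\le2|Y|$ and $|\log(1+Y)-Y|\le Y^2$. The complementary event has probability at most $e^{-\mu/8}$, and on it both left sides are at most $\log(1+\mu)$. Hence
$$\|\log(1+Y)\|_{L^p}\le C_p(1+\mu)^{-1/2},\qquad\|\log(1+Y)-Y\|_{L^2}\le C/(1+\mu).$$
Now use $\log\frac{1+X}\mu=\log(1+Y)+\log(1+1/\mu)$ and $(X-\mu)/\mu=Y+Y/\mu$. Both $(1+\mu)^{-1/2}$ and $\log(1+1/\mu)$ are $O(\log(1+\mu^{-1/2}))$. ∎

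**4. Lower Bounds.** The first bound hides many small ratings. It adapts the independent-blocks prior used for sparse Gaussian means [10].

LEMMA 4.1. *Let $k\ge1$ and $B\ge2$ be integers with $kB\le n$. If $0<a\le\rho/k$ and $\gamma>da^2/8$, then*
$$R\ge ka^2\Big(1-\frac{e^\gamma}B-\frac{da^2}{(\gamma-da^2/8)^2}\Big),\tag{4.1}$$
*even when the ratings are restricted to $\{0,a\}$. Consequently,*
$$R\gtrsim\min\{\rho^2,\psi\}.\tag{4.2}$$

*Proof.* Fix $k$ disjoint blocks of $B$ items. Independently in each block, give one uniformly chosen item the rating $a$. Give all other items the rating $0$. The sum of the ratings is known, so after shifting $\widehat{\boldsymbol r}$ to have that sum, $\|\widehat{\boldsymbol r}-\boldsymbol r\|_\circ=\|\widehat{\boldsymbol r}-\boldsymbol r\|_2$.

Consider one block, and reveal the ratings outside it. If $\boldsymbol\pi$ is the posterior law of its chosen item, the posterior expected squared error on the block is at least
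$$a^2(1-\|\boldsymbol\pi\|_2^2)\ge a^2(1-\max_j\pi_j).$$
Moreover, $\mathbb E\max_j\pi_j$ is the success probability of the posterior mode $\widehat\jmath$.

Let $P_j$ be the law of the data when item $j$ is chosen, and $P_0$ the law when the whole block is rated $0$. The log-likelihood ratio $Z_j=\log(P_j/P_0)$ is a sum of $m$ independent terms, each zero unless the comparison involves $j$. Such a term has absolute value at most $a$, because $\log f$ is 1-Lipschitz. Under $P_j$, its mean given the pair is at most $a^2/8$, because $f'\le1/4$. Thus $Z_j$ has mean at most $da^2/8$ and variance at most $da^2$. Averaging
$$P_j(\widehat\jmath=j)\le e^\gamma P_0(\widehat\jmath=j)+P_j(Z_j>\gamma)$$
over $j$, applying Chebyshev's inequality and summing over blocks proves (4.1).

For $1\le k\le n/2$, take $B=\lfloor n/k\rfloor$, $\gamma=\frac12\log B$ and $a^2=\min\{\rho^2/k^2,\log B/(100d)\}$. The bracket in (4.1) exceeds $0.2$, so
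$$R\gtrsim\min\{\rho^2/k,\ (k/d)\log(n/k)\}.$$
Let $y=\rho\sqrt{d/\ell}$. If $y\le1$, take $k=1$. Either $\rho^2\le1/d$ or $\rho^2\le\ell/d\le\log(e+n)/d$, so $R\gtrsim\rho^2$. If $y\ge n/2$, then $k=\lfloor n/2\rfloor$ gives $R\gtrsim n/d$. Otherwise take $k=\lfloor y\rfloor$. Then $n/k\ge\max\{2,n/(\rho\sqrt d)\}$, so $\log(n/k)\gtrsim\ell$ and $R\gtrsim\rho\sqrt{\ell/d}$. ∎

The second bound uses one large rating.

LEMMA 4.2. *For every estimator there is an $\boldsymbol r\in G$ such that, with probability at least $1/4$,*
$$\|\widehat{\boldsymbol r}-\boldsymbol r\|_\circ^2\gtrsim\min\{\rho^2,V(\rho)\}.\tag{4.3}$$
*Moreover, for $0<b\le\rho$,*
$$R\ge\frac{1-1/n}{de^{b-\rho}+4\pi^2/b^2}.\tag{4.4}$$

*Proof.* Consider $\boldsymbol r=(y,0,\dots,0)$. Projecting an estimate onto this line, modulo shifts, gives an estimate $\widehat y$ with $\|\widehat{\boldsymbol r}-\boldsymbol r\|_\circ^2\ge(1-1/n)(\widehat y-y)^2$.

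The curve $y\mapsto(\sqrt{f(y)},\sqrt{f(-y)})$ has speed $\frac12\sqrt{f'(y)}\le\frac12e^{-y/2}$. Squared Hellinger distance, $\sum(\sqrt P-\sqrt{P'})^2$, is subadditive over independent observations. Between the laws of the data at $y=\rho$ and $y=\rho-a$, it is therefore at most $de^{-\rho}(e^{a/2}-1)^2$. This is at most $1/4$ for
$$a=\min\Big\{\rho,\ 2\log\Big(1+\tfrac12\sqrt{e^\rho/d}\Big)\Big\}.$$
The total variation distance is then at most $1/2$. Under one of the two laws, $|\widehat y-y|\ge a/2$ with probability at least $1/4$, which proves (4.3).

The van Trees inequality [7], with a squared-cosine prior on an interval of length $b$, bounds the Bayes squared error below by $(I+4\pi^2/b^2)^{-1}$ whenever the Fisher information is at most $I$ on that interval. On $[\rho-b,\rho]$ the information is $df'(y)\le de^{b-\rho}$. This proves (4.4). ∎

For $\rho\ge\frac54\log d$, (4.3) forces $\mathcal L\gtrsim\rho^2/n$ with probability at least $1/4$. Letting $\rho$ grow shows that (2.2) cannot hold with absolute constants.

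The hypothesis $m\ge2n\log n$ in Theorem 3.1 cannot be weakened to $m\ge\frac12n\log n$. Indeed, take $m=\lceil\frac12n\log n\rceil$, and use the prior of Lemma 4.1 with $k=1$, $B=n$ and $a=\rho$. Each $P_j$ has Kullback-Leibler divergence at most $d\log2$ from $P_0$, so Fano's inequality bounds the success probability by $\log2+o(1)<1$. Thus $R\gtrsim\rho^2$ for large $n$, whereas $\psi+V(\rho)\asymp\rho$ at $\rho=\log d$.

**5. Connection to Previous Approaches.** Our observation model is the *Bradley-Terry-Luce* model. For ratings in a fixed bounded interval and no $\ell_1$ constraint, the optimal order of $\mathcal L$ is $n/m$ [8, 12, 13], and exact constants appear in [6]. The limit of many comparisons per pair on a fixed graph is treated in [9]. Entrywise bounds are given in [2] and, for general designs, in [15].

The closest ranking result is that of Fan, Hou and Yu [5], who analyze $\ell_1$-penalized likelihood for exactly sparse ratings. In our notation, their entrywise error is $O(e^{2\rho}\sqrt{\log n/d})$. Thresholding an entrywise accurate estimate already leads to the order $\rho\sqrt{\log n/(mn)}$ when $\rho$ is bounded and $d/\log n$ is large. These results do not give the dependence on $\rho$ in Theorem 3.1, the matching lower bounds on $G$, or the constants in Theorem 3.2.

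The quantity $\min\{\rho^2,\psi\}$ is the Gaussian minimax rate on an $\ell_1$ ball, due to Donoho and Johnstone [4, 10], and our threshold is modeled on theirs. The term $V(\rho)$ has no counterpart in that model. Our reweighting step rests on the balance identity behind Rank Centrality [12]. Summing score equations across a level set, as in (3.3), is a known device in this area [14, 15].

For Gaussian means, maximum likelihood over an $\ell_1$ ball is rate-optimal [1]. We now show that this fails for comparisons. The upper bound below also replaces (2.2) by a sharp guarantee for the same estimator. The lower bound follows an outline used in [1] for $\ell_p$ balls with $1<p<2$: noise coordinates inflate the Lagrange multiplier, which then shrinks the signal.

THEOREM 5.1. *Let $2n\log n\le m\le n^2$, $\rho>0$ and $\lambda=\sqrt{\log n/d}$, and put*
$$\Phi=\frac1n\min\big\{\rho^2,\ \rho\lambda+\log^2(1+\lambda e^\rho)\big\}.$$
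*For every $\boldsymbol r\in G$, with probability at least $1-n^{-2}$, every solution of (2.1) has $\mathcal L\lesssim\Phi$. For any choice of solution, $\sup_{\boldsymbol r\in G}\mathbb E\mathcal L\asymp\Phi$.*

*Proof.* Every point of $G$ has loss $O(\rho^2/n)$. If $n$ is bounded or $\rho>\frac54\log d$, then $\Phi\asymp\mathcal R\asymp\rho^2/n$ and the result follows. So assume that $n$ is large and $\rho\le\frac54\log d$.

Put $N_{ij}=A_{ij}+A_{ji}$ and $N_i=W_i+L_i$. With probability at least $1-n^{-2}$, for all $i\neq j$,
$$|W_i-ds_i(\boldsymbol r)|\le Cd\lambda,\qquad|N_i-d|\le Cd\lambda,\qquad N_{ij}\le C\log d.\tag{5.1}$$
The first two bounds follow from Bernstein's inequality. For the third, use $P(N_{ij}\ge K)\le(d/(n-1))^K/K!$, with $K=10$ if $d\le\sqrt n$ and $K=\lceil\log n\rceil$ otherwise.

The gradient of the log-likelihood has entries $g_i(\boldsymbol x)=W_i-\sum_jN_{ij}f(x_i-x_j)$. We have $|f(x_i-x_j)-f(x_i)|\le x_j/4$, $d\le2n$ and $\rho\log d\lesssim d\lambda$. So (5.1) implies
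$$\big|g_i(\boldsymbol x)-d\big(f(r_i)-f(x_i)\big)\big|\le Cd\lambda\qquad\text{for all }\boldsymbol x\in G.\tag{5.2}$$

Write $g_i=g_i(\widehat{\boldsymbol x})$. If $\widehat x_i>r_i$, then decreasing $\widehat x_i$ is feasible, so $g_i\ge0$. Suppose instead that $\widehat x_i<r_i$. If $\|\widehat{\boldsymbol x}\|_1<\rho$, then $g_i\le0$. Otherwise some $j$ has $\widehat x_j>r_j$, and moving mass from $j$ to $i$ shows that $g_i\le g_j\le Cd\lambda$. In every case, (5.2) yields $|f(\widehat x_i)-f(r_i)|\le C\lambda$.

Let $y_i=\max(\widehat x_i,r_i)$, so that $y_i\le\rho$ and $\sum_iy_i\le2\rho$. Integrating $f'(y)\ge e^{-y}/4$ gives
$$|\widehat x_i-r_i|\le\min\{y_i,\ \log(1+C\lambda e^{y_i})\}.$$
Items with $y_i\le1$ contribute $O(\rho\lambda)$ to the squared error. There are at most $2\rho$ others, and by (2.3) they contribute $O(\rho\lambda^2+\log^2(1+\lambda e^\rho))$. This proves the high-probability bound. The exceptional event adds $O(\rho^2/n^3)=O(\Phi)$ to the expectation.

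For the lower bound, $n/(\rho\sqrt d)\gtrsim\sqrt n/\log n$ implies $\psi\gtrsim\rho\lambda$. In view of (4.2), it remains to produce the logarithmic term. Take $\boldsymbol r=(\rho,0,\dots,0)$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$ at least $n/2$ items $j\ge2$ have at least $d/2$ comparisons that do not involve item 1. Condition on such a choice of pairs. For each such item, its wins minus losses in these comparisons form a sum $S_j$ of independent fair signs.

Split the signs into $k=\lfloor\frac1{10}\log n\rfloor$ groups of size at least $d/(4k)$. By the Paley-Zygmund inequality, a sum of $q$ fair signs is at least $\sqrt q/2$ with probability at least $3/32$. Therefore
$$P\big(S_j\ge\tfrac14\sqrt{dk}\big)\ge(3/32)^k\ge n^{-1/4}.$$
These events are pairwise nonpositively correlated. Indeed, given the net result between two items, their events are independent, with probabilities that move in opposite directions as that result increases. By Chebyshev's inequality, at least $n^{3/4}/4$ of the events occur with probability $1-o(1)$. One of the corresponding items has $\widehat x_j\le4\rho n^{-3/4}=o(\lambda)$. On (5.1), this item satisfies
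$$g_j\ge\tfrac12(S_j-N_{1j})-\tfrac14N_j\widehat x_j\ge cd\lambda.$$

Put $b=\rho-\widehat x_1$, so that every other entry of $\widehat{\boldsymbol x}$ is at most $b$. If $\widehat x_1>0$, optimality gives $g_1\ge g_j$, and hence
$$cd\lambda\le N_1f(2b-\rho)-L_1\le N_1e^{-\rho}(e^{2b}-1)+\big(N_1f(-\rho)-L_1\big).$$
The last bracket has second moment at most $d$, so it is $o(d\lambda)$ with probability $1-o(1)$. Since $N_1\le Cd$, with probability $1-o(1)$ we obtain
$$b\ge\min\{\rho,\ \tfrac12\log(1+c\lambda e^\rho)\}.$$
The first two entries of $\widehat{\boldsymbol x}-\boldsymbol r$ differ by at least $b$, so $\|\widehat{\boldsymbol x}-\boldsymbol r\|_\circ^2\ge b^2/2$. ∎

For example, let $m=n^2$ and $\rho=\tau\log n$ with $\tau>0$ fixed. Up to logarithmic factors, (2.2) is $n^{-1}$ for every $\tau$, while Theorems 3.1 and 5.1 give the following worst-case errors.

| Range of $\tau$ | Maximum likelihood (2.1) | Minimax |
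|---|---|---|
| $0<\tau\le1/4$ | $n^{-3/2}$ | $n^{-3/2}$ |
| $1/4\le\tau\le1/2$ | $n^{2\tau-2}$ | $n^{-3/2}$ |
| $1/2\le\tau\le1$ | $n^{-1}$ | $n^{\tau-2}$ |
| $\tau\ge1$ | $n^{-1}$ | $n^{-1}$ |

At $\tau=1/2$, the linear-time rule (3.1) improves on constrained maximum likelihood by a factor of $n^{1/2-o(1)}$.

**6. Conclusion.** We have determined the minimax error for recovering a pairwise comparison matrix throughout the parameter range of [11], together with its exact asymptotic value in the regime of Theorem 3.2. The error reflects a competition between many small ratings and one large rating. Constrained maximum likelihood handles the small ratings at the optimal rate, but it shrinks a large rating too much. Hard thresholding avoids this shrinkage.

Our analysis uses uniform sampling and the logistic link. It would be of interest to extend it to irregular comparison graphs and other links, and to find the exact constant when $m$ is proportional to $n\log n$.
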